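# Learning with invariances from randomly shifted templates: random features and kernel models

Claude

*Autonomous unpublished manuscript*

## Abstract

For covariates uniform on the sphere, Mei, Misiakiewicz and Montanari proved that invariant random features ridge regression fits the best low-degree polynomial approximation of the target. It does so with a factor $d^\alpha$ fewer samples and features than the standard model. We extend their theorem to multimodal data on the sphere. A signal is either uniform, or is one of a fixed number of incoherent templates, perturbed by spherical noise orthogonal to it and moved by a hidden group element.

We treat permutation groups with small stabilizers, such as translations in one or two dimensions. The activation is non-polynomial, with a growth condition and non-zero low-order Hermite coefficients. The sample size $n$ and width $N$ are polynomially separated, and the smaller one lies beyond the quadratic threshold and away from the transitions. In this setting we determine the limiting predictor and test error for every square-integrable invariant target.

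The gain from invariance equals the size of the group, but the formula for the error changes in two ways. The model also learns polynomials of the aligned signal, although it never observes the alignment. When $N\gg n$, it computes a weighted projection with explicit weights, so that $n$ and $N$ are no longer interchangeable and interpolation can be strictly suboptimal.

## 1 Introduction

We observe i.i.d. pairs $(x_i,y_i)_{i\le n}$ with $y_i=f_*(x_i)+\varepsilon_i$, where $\mathbb E[\varepsilon_i\mid x_i]=0$ and $\mathbb E\varepsilon_i^2\le\sigma_\varepsilon^2$. The target $f_*$ is invariant under a group $\Gamma$, for instance the translations of a signal with $d$ pixels. How much is gained by building this invariance into the model?

Mei, Misiakiewicz and Montanari [1] answered this question for uniform covariates and groups of degeneracy $\alpha\le1$. If $d^{\ell-\alpha}\ll\min(n,N)\ll d^{\ell+1-\alpha}$, invariant ridge regression with $N$ random features has test error $\|\mathsf P_{>\ell}f_*\|_{L^2}^2+o(1)$. Here $\mathsf P_{>\ell}$ projects orthogonally to the polynomials of degree at most $\ell$. The standard model needs $d^\alpha$ times more samples and features. They leave other data distributions as an open direction.

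A uniform signal contains no object whose position could vary, whereas such objects are the usual reason for imposing translation invariance. We therefore add them to the model. We work on the unit sphere $\mathbb S^{d-1}$, with uniform measure $\tau$.

*Covariates.* Fix unit vectors $u_1,\dots,u_J$, the *templates*. Draw a class $b\in\{0,\dots,J\}$ with probability $p_b$. If $b=0$ (the *background*), let $x\sim\tau$. Otherwise let

$$x=g\cdot\Big(r_bu_b+\sqrt{1-r_b^2}\;z\Big),\tag{1}$$

where $g$ is uniform in $\Gamma$ and $z$ is an independent uniform unit vector orthogonal to $u_b$. The numbers $J\ge0$, $r_b\in(0,1)$, $p_0\ge0$ and $p_1,\dots,p_J>0$ do not depend on $d$.

We write $\nu$ for the law of $x$ and call $g^{-1}x$ the *aligned signal*. The learner sees neither $b$ nor $g$. The case $J=0$ is the spherical model of [1].

*Random features.* Let $G$ be a normal subgroup of $\Gamma$, and let $w_1,\dots,w_N$ be i.i.d. with law $\tau$. We consider

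$$f(x;a)=\sum_{i=1}^Na_i\,\frac1{|G|}\sum_{g\in G}\sigma\big(\sqrt d\,\langle w_i,gx\rangle\big).\tag{2}$$

The choice $G=\Gamma$ gives the invariant model, and $G=\{e\}$ gives the standard one.

Our results hold under Assumptions 1 and 2, for degrees $\ell\ge2$ and the scalings of Theorem 1. They can be summarized as follows.

**Invariance gain.** The limiting error depends on $G$ only through the product $|G|\min(n,N)$. For $|\Gamma|\asymp d^\alpha$, the saving of $d^\alpha$ therefore persists, although the data now have polynomially many modes.

**Underparametrized case.** For $N\ll n$, the model computes the projection of $f_*$ on an explicit space $\mathcal W$. This space contains the invariant polynomials of degree $\ell$ and, for each template, all polynomials of degree $j$ in the aligned signal. Table 1 gives the thresholds. There are unit-norm targets for which the formula of [1] predicts error $1$, while the true error tends to $0$.

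**Overparametrized case.** For $n\ll N$, each class generates its own implicit ridge penalty $\kappa_b$. The model projects on the same space, but with weight $1/(\lambda+\kappa_b)$ on class $b$.

| $\mathcal W$ contains | Standard model | Invariant model |
|---|---|---|
| invariant polynomials of degree $\ell$ | $\min(n,N)\gg d^{\ell}$ | $\min(n,N)\gg d^{\ell-\alpha}$ |
| polynomials of degree $j$ in the aligned signal | $\min(n,N)\gg d^{j+\alpha}$ | $\min(n,N)\gg d^{j}$ |

*Table 1: Thresholds in Theorem 1 when $|\Gamma|\asymp d^\alpha$.*

### 1.1 Related literature

**Invariant function estimation.** The closest work is [1]. Bietti, Venturi and Bruna [4], and Tahmasebi and Jegelka [5], quantify the benefit of invariance through risk bounds under smoothness conditions. We seek the limit of the error for each given target. Model (1) is a spherical version of multi-reference alignment [14], where the usual goal is to recover the template.

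**Random features and kernel methods.** The polynomial staircase was established in [3] and derived from abstract conditions in [2]. From these papers we take the splitting into low and high frequencies, the idea that the latter act as a ridge penalty, and the decoupling of Gram matrices. Critical scalings are treated in [6], and deterministic equivalents in [7, 8].

The theorem of [2], on which [1] relies, does not apply here. The space learned by the standard model is not hypercontractive, and the high-frequency kernel matrix need not be close to a multiple of the identity.

**Non-uniform covariates.** Polynomial lower bounds for kernel regression with non-uniform data appear in [9, 10]. Sharp asymptotics for polynomial kernels with anisotropic Gaussian data appear in [11]. Signal-plus-noise kernel matrices are studied in [13], and random features on Gaussian mixtures in the proportional regime in [12]. We are not aware of an earlier formula for the test error with polynomially many modes and polynomial scalings of $n$ and $N$.

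## 2 Examples

A *template cell* is a pair $c=(b,g)$ with $b\ge1$ and $g\in\Gamma$. Its center is $u_c=gu_b$, and $\nu_c$ denotes the corresponding conditional law of $x$. The background is one further cell, with law $\tau$.

**Assumption 1** (Group and templates). There are constants $\delta\in(0,1/2)$ and $C$ such that the following hold.

(a) $\Gamma$ is a group of permutations of the coordinates, with $|\Gamma|\ge d^\delta$. Each coordinate is fixed by at most $C$ elements, and each $g\ne e$ fixes at most $d^{1-\delta}$ coordinates.

(b) We have $\|\sum_cu_cu_c^{\mathsf T}\|_{\rm op}\le d^{o(1)}$, and $|\langle u_c,u_{c'}\rangle|\le d^{-\delta}$ for $c\neq c'$.

Part (a) implies $|\Gamma|\le Cd$. Part (b) implies that the laws of the cells are mutually singular, so the cell and the class $b(x)$ are almost surely functions of $x$.

**Example 1** (One-dimensional signals). The cyclic group satisfies (a), with $|\Gamma|=d$. Condition (b) asks that no frequency carry more than a fraction $d^{-1+o(1)}$ of the energy of a template. It also asks that the non-trivial autocorrelations and cross-correlations be at most $d^{-\delta}$.

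**Example 2** (Images). On a periodic $\sqrt d\times\sqrt d$ grid, (a) holds for horizontal translations ($|\Gamma|=\sqrt d$) and for all translations ($|\Gamma|=d$). It also holds for translations combined with rotations and flips ($|\Gamma|=8d$).

**Example 3** (Generic templates). For any group satisfying (a), independent uniform templates satisfy (b) with probability tending to one, after decreasing $\delta$. This follows from the uniform case of Lemma 1.

## 3 Invariant random feature models

We fit (2) by ridge regression, with the normalization of [1]:

$$\hat a=\arg\min_{a\in\mathbb R^N}\Big\{\sum_{i=1}^n\big(y_i-f(x_i;a)\big)^2+\frac{N\lambda}{|G|}\|a\|_2^2\Big\}.$$

For $\lambda=0$ we take the solution of minimum norm. Write $\hat f=f(\cdot\,;\hat a)$. The test error is $R=\|f_*-\hat f\|_\nu^2$, where $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$.

Let $\mu_k=\mathbb E[\sigma(Z)\mathrm{He}_k(Z)]$, with $Z\sim\mathsf N(0,1)$, be the Hermite coefficients of $\sigma$.

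**Assumption 2** (Activation at level $\ell$). The function $\sigma$ is locally Lipschitz, with $|\sigma'(t)|\le Ce^{C|t|}$ almost everywhere. It is not a polynomial, and $\mu_k\ne0$ for $0\le k\le\ell$.

For example, the shifted ReLU $(t-t_0)_+$ is admissible for all but finitely many $t_0$.

For $j\in\{\ell-1,\ell\}$, let $\mathcal W$ be the space of $\Gamma$-invariant functions $F+F_{\rm loc}$ of the following form. The function $F$ is a polynomial of degree at most $\ell$. The function $F_{\rm loc}$ vanishes on the background, and on each template cell it equals a polynomial of degree at most $j$, which may depend on the cell. An invariant $F_{\rm loc}$ amounts to one arbitrary polynomial of the aligned signal for each template. Set

$$(\Lambda_-,\Lambda_+)=\begin{cases}(d^\ell,\ |\Gamma|d^\ell)&\text{if }J\ge1,\ j=\ell-1,\\ (|\Gamma|d^\ell,\ d^{\ell+1})&\text{if }J\ge1,\ j=\ell,\\ (d^\ell,\ d^{\ell+1})&\text{if }J=0.\end{cases}$$

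With $r_0=0$, define the implicit penalties and the weight

$$\kappa_b=\sum_{k>\ell}\frac{\mu_k^2}{k!}\,\mathbb P\big(\mathrm{Bin}(k,1-r_b^2)>j\big)>0,\qquad \omega(x)=\frac1{\lambda+\kappa_{b(x)}}.$$

Let $\mathsf P$ be the orthogonal projection on $\mathcal W$ in $L^2(\nu)$. Let $\mathsf P^\omega$ be the orthogonal projection on $\mathcal W$ in $L^2(\omega\nu)$.

**Theorem 1** (Test error of random features). *Let $\ell\ge2$ and $j\in\{\ell-1,\ell\}$, and suppose Assumptions 1 and 2 hold. Let $f_*=f_{*,d}\in L^2(\nu)$ be any sequence of $\Gamma$-invariant functions, and put $\mathcal E=\|f_*\|_\nu^2+\sigma_\varepsilon^2$. Assume*

$$\Lambda_-d^{\delta}\le|G|\min(n,N)\le\Lambda_+d^{-\delta}.\tag{3}$$

*(a) (Overparametrized regime) If $N\ge nd^\delta$ and $0\le\lambda=O(1)$, then $\|\hat f-\mathsf P^\omega f_*\|_\nu^2=o_{\mathbb P}(1)\mathcal E$. In particular,*

$$R=\|f_*-\mathsf P^\omega f_*\|_\nu^2+o_{\mathbb P}(1)\,\mathcal E.$$

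*(b) (Underparametrized regime) If $n\ge Nd^\delta$ and $0\le\lambda=O(n/N)$, then $\|\hat f-\mathsf Pf_*\|_\nu^2=o_{\mathbb P}(1)\mathcal E$. In particular,*

$$R=\|f_*-\mathsf Pf_*\|_\nu^2+o_{\mathbb P}(1)\,\mathcal E.$$

Neither projection depends on $G$. Comparing $G=\Gamma$ with $G=\{e\}$ shows that invariance saves a factor $|\Gamma|$ in both samples and features.

**Remark 3.1.** For $J=0$ the weight is constant, and both formulas reduce to $\|\mathsf P_{>\ell}f_*\|^2_{L^2}$, the formula of [1, Theorem 1]. We obtain it without higher derivatives of $\sigma$, without an $L^{2+\eta}$ bound on $f_*$, and without an upper bound on $\max(n,N)$.

**Remark 3.2.** For uniform data, [1] includes cases that we do not treat: the hypercube, other groups of degeneracy at most one, $\ell\le1$, and polynomial or faster growing activations. Our proof also uses that the noise in (1) is orthogonal to the template and that the $r_b$ are fixed.

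## 4 Invariant kernel machines

Let $h(\langle x,x'\rangle)=\mathbb E_{w\sim\tau}[\sigma(\sqrt d\langle w,x\rangle)\sigma(\sqrt d\langle w,x'\rangle)]$, and define

$$H_G(x,x')=\frac1{|G|}\sum_{g\in G}h(\langle x,gx'\rangle).$$

Let $\hat f$ minimize $\sum_i(y_i-f(x_i))^2+\lambda|G|^{-1}\|f\|^2_{H_G}$, where $\|\cdot\|_{H_G}$ is the norm of the reproducing kernel Hilbert space. For $\lambda=0$ we take the interpolant of minimum norm.

**Theorem 2** (Test error of kernel ridge regression). *Under the assumptions of Theorem 1 with $N=\infty$ and $0\le\lambda=O(1)$, the conclusions of Theorem 1(a) hold for this estimator.*

## 5 Comparison with uniform covariates

The next two consequences have no counterpart for $J=0$. Both are stated under the assumptions of Theorem 1 and proved in Appendix E.

**Proposition 1** (Implicit alignment). *Let $G=\Gamma$ be the cyclic group, and take $J=1$, $p_0=0$ and $j=\ell-1$. Then (3) reads $d^{\ell-1+\delta}\le\min(n,N)\le d^{\ell-\delta}$. In both regimes, $R=o_{\mathbb P}(1)\mathcal E$ whenever $f_*$ is a polynomial of degree at most $\ell-1$ in the aligned signal. For large $d$, some such $f_*$ of unit norm is orthogonal in $L^2(\nu)$ to every polynomial in $x$ of degree at most $\ell$.*

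These targets have order $d^{\ell-1}$ free parameters. Up to the margin $d^\delta$, the invariant model therefore pays nothing for the unknown shifts.

**Proposition 2** (Samples and features are not interchangeable). *Take $J=1$, $0<p_0<1$ and $j=\ell-1$. Let $f_*=\mathbf 1\{b(x)=0\}\,Y(x)$, where $Y$ is an invariant spherical harmonic of degree $\ell$ with $\|Y\|_\tau=1$. Put $\tilde p=p_1(1-r_1^2)^\ell$. Then $R=p_0(1-t)^2+\tilde p\,t^2+o_{\mathbb P}(1)\mathcal E$, where*

$$t=\frac{p_0}{p_0+\tilde p}\ \ \text{in regime (b)},\qquad t=\frac{p_0(\lambda+\kappa_1)}{p_0(\lambda+\kappa_1)+\tilde p(\lambda+\kappa_0)}\ \ \text{in regime (a)}.$$

*The limiting error in regime (a) is strictly decreasing in $\lambda$ and strictly larger than in regime (b).*

## Appendix A. Technical background

### A.1 Notation and spherical harmonics

We write $A\lesssim B$ if $A\le d^{o(1)}B$. For a random variable $X$, we write $X\prec B$ if $\|X\|_{L^q}\lesssim B$ for every fixed $q$. These bounds are uniform in cells, group elements and sample indices, so they survive maxima over polynomially many indices. If $X\ge0$ and $\mathbb EX\lesssim B$, then $X\lesssim B$ on an event of probability tending to one.

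Constants $C,c_0>0$ do not depend on $d$. We fix once and for all an integer $K\ge10(\ell+1)/\delta$ with $\mu_K\ne0$. It exists because $\sigma$ is not a polynomial.

Let $V_k$ be the space of spherical harmonics of degree $k$. Its dimension $B_k$ is non-decreasing in $k$, and $B_k\sim d^k/k!$ for fixed $k$. Let $Q_k=Q_k^{(d)}$ be the Gegenbauer polynomial with $Q_k(1)=1$. Primes on $B_k,Q_k$ refer to dimension $d-1$. We use the following standard facts [17, 18, 19].

- For fixed $k$, $Q_k(t)\to t^k$ coefficientwise.
- Laplace's formula states that $Q_k(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\eta)^k$, where $\eta$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. The base has modulus at most one, so
$$|Q_k(t)|\le C_s(|t|+d^{-1/2})^s\qquad\text{for all }k\ge s.\tag{4}$$
- Polynomials of fixed degree on a sphere are hypercontractive: $\|F\|_{L^q}\le C\|F\|_{L^2}$, with $C$ independent of the dimension. By Minkowski's inequality this extends to Hilbert-valued polynomials and to products of two spheres.
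- We have $\|F-\mathbb EF\|_{L^q(\tau)}\le C_qd^{-1/2}\|\nabla F\|_{L^q(\tau)}$. An $A$-Lipschitz function satisfies $\tau(|F-\mathbb EF|>t)\le2e^{-c_0dt^2/A^2}$.

Write $\varsigma(w,x)=\sigma(\sqrt d\langle w,x\rangle)=\sum_k\varsigma_k(w,x)$, with $\varsigma_k(\cdot,x)\in V_k$. Then

$$\langle\varsigma_k(\cdot,x),\varsigma_k(\cdot,x')\rangle_\tau=h_kQ_k(\langle x,x'\rangle),\qquad h=\sum_kh_kQ_k.$$

For each $k$ we have $h_k\to\mu_k^2/k!$, and also $h(1)\to\mathbb E\sigma(Z)^2$. The convergence of $(h_k)$ therefore holds in $\ell^1$.

A function $\varphi(w,x)$ defines an operator $T_\varphi:L^2(\tau)\to L^2(\nu)$ by $T_\varphi a(x)=\langle a,\varphi(\cdot,x)\rangle_\tau$. We abbreviate $T_k=T_{\varsigma_k}$ and $T_{>k}=T_{\varsigma_{>k}}$. The operator $T_k$ multiplies the $V_k$ component by $\pm(h_k/B_k)^{1/2}$ and annihilates the others.

### A.2 Orbits and sampling

Let $O(x)$ be the $d\times|\Gamma|$ matrix with columns $gx$.

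For $x=ru+\sqrt{1-r^2}\,z$ in a template cell and $t\in[0,1]$, define $x^t$ by replacing $z$ with $tz+\sqrt{1-t^2}\,z'$. Here $z'$ is a uniform unit vector orthogonal to $u$ and $z$. A *resampling* of $x$ is either some $x^t$ or an independent draw from the same cell. It has the same law as $x$, and $x^1=x$.

**Lemma 1.** *For $x\sim\tau$ or $x\sim\nu_c$, we have $\|O(x)\|\prec1$ and $\langle x,gx\rangle\prec d^{-\delta}$ for $g\ne e$. On a template cell, $\langle x',gx''\rangle\prec d^{-\delta}$ for $g\neq e$ and any two conditionally independent resamplings $x',x''$ of $x$. Independent points of distinct template cells have inner product $\prec d^{-\delta}$.*

*Proof.* We have $\sum_iO(e_i)O(e_i)^{\mathsf T}=|\Gamma|I$. The matrix $\sum_iO(e_i)^{\mathsf T}O(e_i)$ has entries $\mathrm{tr}(g^{-1}g')\ge0$, and its row sums are at most $Cd$ by Assumption 1(a).

For a standard Gaussian vector $\gamma$, the bound for matrix Gaussian series [16, Theorem 1.5] then gives

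$$\mathbb P(\|O(\gamma)\|>t)\le(d+|\Gamma|)e^{-t^2/(2Cd)}.$$

Hence $\|O(w)\|\prec1$ for $w\sim\tau$. The quadratic form $\langle w,gw\rangle$ has mean $\mathrm{tr}(g)/d\le d^{-\delta}$ and variance $O(1/d)$, so it is $\prec d^{-\delta}$.

On a template cell, realize $z$ as $w_\perp/\|w_\perp\|$, where $w_\perp=w-\langle w,u\rangle u$. We have $\langle w,u\rangle\prec d^{-1/2}$, $\|w_\perp\|^{-1}\prec1$ and $\|O(u)\|\lesssim1$. Both bounds therefore transfer from $w$ to $z$.

Now expand the remaining inner products. Each term is a bounded multiple of one of three quantities: an inner product of distinct centers, $\langle z,gz\rangle$, or the inner product of a conditionally uniform vector with a given unit vector. The last is $\prec d^{-1/2}$. ∎

**Lemma 2.** *Let $(\zeta_i,\upsilon_i)_{i\le M}$ be i.i.d., with $\zeta_i$ in a separable Hilbert space and $\upsilon_i$ real. Put $\Sigma=\mathbb E\,\zeta\otimes\zeta$, $\hat\Sigma=M^{-1}\sum_i\zeta_i\otimes\zeta_i$ and $\Delta=M^{-1}\log(2M)\,\mathbb E\max_i\|\zeta_i\|^2$. Then*

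$$\mathbb E\|\hat\Sigma-\Sigma\|\le C\big(\sqrt{\Delta\|\Sigma\|}+\Delta\big),\qquad \mathbb E\Big\|\frac1M\sum_i\upsilon_i\zeta_i-\mathbb E\upsilon\zeta\Big\|\le C\sqrt{\Delta\,\mathbb E\upsilon^2}.$$

*In particular, $\mathbb E\|\hat\Sigma\|\le C(\|\Sigma\|+\Delta)$. If $\|\zeta\|^2\prec A$ and $M\ge M_0$, with $M_0\le d^C$, then $\Delta\lesssim A/M_0$.*

*Proof.* The first inequality is Rudelson's, in the form of [15, Theorem 5.48]. It does not involve the dimension, so it passes to Hilbert spaces by projection.

By symmetrization, the second expectation is at most $2M^{-1}\mathbb E(\sum_i\upsilon_i^2\|\zeta_i\|^2)^{1/2}$. Bound $\|\zeta_i\|$ by its maximum and apply Cauchy–Schwarz.

Finally, $\Delta\le C_qM^{2/q-1}\big\|\|\zeta\|^2\big\|_{L^q}$, and $q$ can be taken arbitrarily large. ∎

We will also apply Lemma 2 conditionally. An unconditional bound $\|\zeta\|^2\prec A$ then gives $\mathbb E\Delta\lesssim A/M_0$.

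### A.3 Restriction to a cell

Each template cell is a sphere in the variable $z$. Let $L_s$ act on every template cell as the projection on harmonics of degree $s$ in $z$, and as zero on the background. Put $L=\sum_{s\le j}L_s$. These are orthogonal projections of $L^2(\nu)$ that commute with $\Gamma$. They always act on the variable $x$.

On a cell with correlation $r$, expand

$$Q_k(r^2+(1-r^2)t)=\sum_{s\le k}\pi_{k,s}Q_s'(t).$$

The kernel is positive semidefinite, so the $\pi_{k,s}$ are non-negative. They sum to one. The coefficientwise limits of $Q_k$ and $Q'_s$ give

$$\pi_{k,s}\to\binom ks(1-r^2)^sr^{2(k-s)}.\tag{5}$$

By the Funk–Hecke formula, the kernel $h_kQ_k$ acts on degree $s$ in $L^2(\nu_c)$ with eigenvalue $h_k\pi_{k,s}/B'_s$. Summing over $k$ gives the following fact, which also holds on the background.

**(F)** For fixed $s$, the part of $T_\varsigma$ of degree at least $s$ on a given cell has squared norm at most $Cd^{-s}$, as an operator into the $L^2$ space of that cell. The same bound holds for each $T_{>k}$.

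**Lemma 3.** *For fixed $s<k$, uniformly over $Y\in V_k$,*

$$\|L_sY\|_\nu^2\lesssim\frac{d^{k-s}}{|\Gamma|}\|Y\|_\tau^2,\qquad \|L_kY\|_\nu^2=\Big(\sum_{b\ge1}p_b(1-r_b^2)^k+o(1)\Big)\|Y\|_\tau^2.$$

*Proof.* Write $Y(x)=\langle A,x^{\otimes k}\rangle$ with $A$ symmetric and traceless, so that $\|A\|_F^2\asymp d^k\|Y\|_\tau^2$.

Fix a center $u=u_c$, and let $x_\perp$ be the projection of $x$ on $u^\perp$. The classical branching rule [18, Section 1.5] gives, on the sphere,

$$Y(x)=\sum_{s\le k}Z_s^c(x_\perp)\,Q^{(d+2s)}_{k-s}(\langle u,x\rangle),\qquad \|Y\|_\tau^2=\sum_{s\le k}\gamma_{k,s}\|Z_s^c\|^2.$$

Here $Z^c_s$ is a homogeneous harmonic polynomial of degree $s$ on $u^\perp$, and its norm is taken on the unit sphere of $u^\perp$. The constants are

$$\gamma_{k,s}=\frac{\mathbb E_\tau(1-\langle u,x\rangle^2)^s}{B^{(d+2s)}_{k-s}}\sim(k-s)!\,d^{s-k}.$$

On the cell $c$, the $s$-th summand is $L_sY$. Its squared norm is at most $\|Z_s^c\|^2$, and it equals $(1-r^2)^k\|Z_k^c\|^2$ when $s=k$.

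Extend the summands homogeneously and evaluate them at $u+x_\perp$. The $s$-th becomes $Z_s^c(x_\perp)$ times a polynomial in $\|x_\perp\|^2$ with constant term one. Hence $Z_s^c$ is the harmonic part of the degree-$s$ term of $Y(u+x_\perp)$, which is $\binom ks\langle A,u^{\otimes(k-s)}\otimes x_\perp^{\otimes s}\rangle$.

Taking the harmonic part is an orthogonal projection of tensors. For $s<k$ we thus get $\|Z_s^c\|^2\le Cd^{-s}\|A[u_c]\|_F^2$, where $A[u]$ is $A$ contracted once with $u$. By Assumption 1(b),

$$\sum_c\|Z_s^c\|^2\lesssim d^{-s}\|A\|_F^2\lesssim d^{k-s}\|Y\|_\tau^2.$$

The cells of class $b$ have probability $p_b/|\Gamma|$, so the first claim follows. The same bound shows that the terms $s<k$ contribute $\lesssim\|Y\|_\tau^2/|\Gamma|$ to $\|Y\|_\tau^2$, on average over the cells of a class. This gives the second claim. ∎

## Appendix B. Decomposition of the features

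Put $m_\pm=\Lambda_\pm/|G|$, so that (3) becomes $m_-d^\delta\le\min(n,N)\le m_+d^{-\delta}$. Define

$$\psi^\circ=(I-L)\varsigma_{>\ell},\qquad \chi^\circ=\varsigma_{\le\ell}+L\varsigma_{>\ell}.$$

Let $\phi,\psi,\chi$ be obtained from $\varsigma,\psi^\circ,\chi^\circ$ by the operation $\varphi\mapsto|G|^{-1/2}\sum_{g\in G}\varphi(w,gx)$. Thus $\phi=\chi+\psi$. Since $G$ is normal, all these functions are unchanged by $(w,x)\mapsto(gw,gx)$ for $g\in\Gamma$.

Let $\mathcal W_G$ be defined like $\mathcal W$, but with $G$-invariance in place of $\Gamma$-invariance. Write $m=\dim\mathcal W_G$.

**Proposition 3.**

*(a) $\|T_\psi\|^2\lesssim1/m_+$.*

*(b) We can write $\chi(w,x)=e(x)^{\mathsf T}Sv(w)$. Here $e$ is an orthonormal basis of $\mathcal W_G$, the family $v$ is orthonormal in $L^2(\tau)$, and $S$ is invertible with $\|S^{-1}\|^2\lesssim m_-$.*

*(c) Under $\tau\otimes\nu$, we have $\psi\prec1$, $\|e\|^2\prec m_-$ and $\|v\|^2\prec m_-$. In particular, $m\lesssim m_-$.*

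*Proof.* **(a)** It suffices to show $\|T_{\psi^\circ}\|^2\lesssim1/\Lambda_+$. By (F), the background and the degrees above $\ell$ on the template cells contribute at most $Cd^{-\ell-1}$. Nothing else remains unless $J\ge1$ and $j=\ell-1$. In that case we must bound $L_\ell T_{>\ell}$.

For $\ell<k\le K$, Lemma 3 gives $\|L_\ell T_k\|^2\lesssim1/(|\Gamma|d^\ell)$.

For the remaining degrees, split $L_\ell T_{>K}T_{>K}^*L_\ell$ into its part within cells and its part between distinct cells. The first has norm at most $C/(|\Gamma|d^\ell)$ by (F), because each cell has probability $O(1/|\Gamma|)$. The second has Hilbert–Schmidt norm $\lesssim d^{-\delta K}$, by (4) and Lemma 1. This proves (a).

**(b)** The range of $T_\chi$ lies in $\mathcal W_G$. We show that each $f=F+F_{\rm loc}\in\mathcal W_G$ can be written as $T_{\chi^\circ}a$, with $\|a\|_\tau^2\lesssim\Lambda_-\|f\|_\nu^2$. Averaging over $G$ then gives $f=T_\chi(a/\sqrt{|G|})$, and (b) follows from the singular value decomposition.

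First, we can choose the decomposition so that $\|F\|_\tau\le C\|f\|_\nu$:

- If $p_0>0$, this holds because $f=F$ on the background.
- If $p_0=0$ and $j=\ell$, take $F=0$.
- If $p_0=0$ and $j=\ell-1$, take $F\in V_\ell$. Then $L_\ell F=L_\ell f$, and Lemma 3 applies.

Since $\mu_k\ne0$ for $k\le\ell$, we have $F=T_{\chi^\circ}a_1$ for a polynomial $a_1$ of degree at most $\ell$, with $\|a_1\|_\tau^2\le Cd^\ell\|f\|_\nu^2$. This finishes the case $J=0$. If $J\geq1$, Lemma 3 also gives, for $s\le j$,

$$\|L_sF_{\rm loc}\|_\nu^2\lesssim\big(1+d^{\ell-s}/|\Gamma|\big)\|f\|_\nu^2.\tag{6}$$

We represent $F_{\rm loc}$ using only the degree $K$. Consider $LT_KT_K^*L$ on the range of $L$, and let $\mathcal D$ be its part within cells. By (5), $\mathcal D$ acts on degree $s$ of each cell by a scalar of order $1/(|\Gamma|d^s)$.

The part between distinct cells has norm $\lesssim d^{-\delta K}$, which is negligible in comparison. Hence $LT_KT_K^*L\succeq\mathcal D/2$. So there exists $a_2\in V_K$ with $T_{\chi^\circ}a_2=LT_Ka_2=F_{\rm loc}$ and

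$$\|a_2\|_\tau^2\le2\langle F_{\rm loc},\mathcal D^{-1}F_{\rm loc}\rangle_\nu\le C\sum_{s\le j}|\Gamma|d^s\|L_sF_{\rm loc}\|_\nu^2\lesssim\Lambda_-\|f\|_\nu^2.$$

The last step uses (6). Take $a=a_1+a_2$.

**(c)** The mean $\bar\phi=\mathbb E_w\phi(w,x)$ does not depend on $x$. We have

$$\|\nabla_w\phi\|\le\sqrt d\,\|O(x)\|\Big(\frac1{|G|}\sum_{g\in G}\sigma'(\sqrt d\langle w,gx\rangle)^2\Big)^{1/2}.$$

The $L^q$ Poincaré inequality and Lemma 1 give $\phi-\bar\phi\prec1$.

The function $\varsigma_{\le\ell}$ comes from a polynomial activation with bounded coefficients, so the same argument applies to it. Subtracting gives $\phi_{>\ell}\prec1$. By hypercontractivity on each cell, $L$ is bounded on $L^q(\nu)$ for $q\ge2$. Therefore $\psi\prec1$ and $\tilde\chi:=\chi-\bar\phi\prec1$.

A unit vector $f\in\mathcal W_G$ equals $T_\chi a$ with $\|a\|_\tau\le\|S^{-1}\|$. It is thus a constant plus $\langle a,\tilde\chi(\cdot,x)\rangle_\tau$, and the constant is at most $1+\|a\|_\tau\|\tilde\chi\|_{L^2}$ in absolute value. Taking the supremum over $f$ gives

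$$\|e(x)\|\le1+\|S^{-1}\|\big(\|\tilde\chi\|_{L^2}+\|\tilde\chi(\cdot,x)\|_\tau\big).$$

Likewise, a unit vector in the span of $v$ equals $T_\chi^*f$ with $\|f\|_\nu\le\|S^{-1}\|$. Since $\tilde\chi$ has mean zero in $w$, this vector is its own mean plus $\langle f,\tilde\chi(w,\cdot)\rangle_\nu$. Hence $\|v(w)\|\le1+\|S^{-1}\|\,\|\tilde\chi(w,\cdot)\|_\nu$.

The claims follow, with $m=\mathbb E\|e\|^2$. ∎

## Appendix C. Gram matrices

### C.1 The samples

**Proposition 4.** *Suppose $m_-d^\delta\le n\le m_+d^{-\delta}$. Consider the Gram matrix in $L^2(\tau)$ of the functions $v_1,\dots,v_m,\psi(\cdot,x_1),\dots,\psi(\cdot,x_n)$. It differs from $\mathrm{diag}(I_m,\kappa_{b(x_1)},\dots,\kappa_{b(x_n)})$ by $o_{\mathbb P}(1)$ in operator norm.*

*Proof.* **Step 1: the diagonal.** We have

$$\|\psi(\cdot,x)\|_\tau^2=\sum_{g\in G}\langle\psi^\circ(\cdot,x),\psi^\circ(\cdot,gx)\rangle_\tau.$$

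The term $g=e$ equals $\sum_{k>\ell}h_k$ on the background, and $\sum_{k>\ell}h_k\sum_{s>j}\pi_{k,s}$ on a template cell. By (5) and the $\ell^1$ convergence of $(h_k)$, it tends to $\kappa_{b(x)}$. We show that the sum of the other terms is $\prec d^{-\delta}$, which then also controls its maximum over the sample.

Let $x',x''$ be conditionally independent resamplings of $x$, both equal to $x$ on the background. Put $t_g=\langle x',gx''\rangle$. By Lemma 1, $\max_{g\ne e}|t_g|\prec d^{-\delta}$ and $\sum_gt_g^2\le\|O(x'')\|^2\prec1$. Since $|G|\le Cd$,

$$\sum_{g\ne e}\big(|t_g|+d^{-1/2}\big)^3\prec d^{-\delta}.\tag{7}$$

On the background, (4) and (7) prove the claim, because $k>\ell\ge2$.

On a template cell, the components $(I-L)\varsigma_k$ are orthogonal in $w$, so we can treat two ranges of $k$ separately.

*The range $\ell<k\le K$.* The operator $A_tF(x)=\mathbb E[F(x^t)\mid x]$ multiplies degree $s$ by $Q_s'(t)$. Fix $K+1$ distinct points $\theta_i\in[0,1]$. The matrix $(Q_s'(\theta_i))_{s,i}$ tends to an invertible Vandermonde matrix.

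On polynomials of degree at most $K$, the operator $I-L$ is therefore a linear combination of the $A_{\theta_i}$ with bounded coefficients. The degree-$k$ contribution is then a bounded combination of the quantities $\mathbb E[\sum_{g\ne e}Q_k(t_g)\mid x]$. These are $\prec d^{-\delta}$ by (4), (7) and Jensen's inequality.

*The range $k>K$.* The operator $L$ has a kernel bounded by $Cd^j$ with respect to $\nu_c$. The total contribution is thus at most

$$Cd^{2j}\sum_{g\ne e}\mathbb E\big[(|t_g|+d^{-1/2})^K\mid x\big],$$

summed over the four cases in which $x'$ and $x''$ are each either $x$ or an independent draw. This is $\prec d^{2j+1-\delta K}\le d^{-\delta}$.

**Step 2: reduction to bounded degree.** Write $\psi=\psi'+\psi''$, where $\psi'$ is the projection of $\psi$ on polynomials of degree at most $K$ on every cell, including the background. Then $\|T_{\psi'}\|\le\|T_\psi\|$. By (F), $\|T_{\psi''}\|^2\le Cd^{-K}$.

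Every Gram entry that pairs $\psi''(\cdot,x_i)$ with some $v_k$, or with a function of another sample, therefore has second moment $\lesssim d^{-K}$. There are at most $Cd^{2\ell+2}$ such entries, so they are negligible in Frobenius norm. Off the diagonal we may replace $\psi$ by $\psi'$.

We will use the following observation. A non-negative $\Gamma$-invariant function has mean on each cell at most $C$ times its mean under $\nu$, because the class probabilities are fixed. Together with hypercontractivity, this gives $\|\psi'(\cdot,x)\|_\tau\prec1$.

**Step 3: the off-diagonal entries.** Let $\mathbf K$ be the Gram matrix of the $\psi'(\cdot,x_i)$. Lemma 2 gives $\mathbb E\|\mathbf K\|\lesssim n/m_++1\lesssim1$. We first show that

$$\sum_{i'\ne i}\mathbf K_{ii'}^2\prec d^{-\delta}.\tag{8}$$

Let $\Theta(c,c')$ be the mean of $\mathbf K_{12}^2$ given that $x_1,x_2$ lie in the cells $c,c'$. Conditionally on all the cells, hypercontractivity bounds the $L^q$ norm of the sum in (8) by $C\sum_{i'\ne i}\Theta(c_i,c_{i'})$.

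The function $\Theta(c,\cdot)$ is constant on $G$-orbits of cells. Each orbit has probability at least $c_0|G|/|\Gamma|$, and $n|G|\ge d^2$. The number of samples in an orbit is therefore binomial with mean at least one, and its $L^q$ norm is at most $C_q$ times its mean. By Minkowski's inequality, the $L^q$ norm in (8) is at most

$$C_q\,n\max_c\mathbb E_{c'}\Theta(c,c')\le C_q\,n\|T_{\psi'}\|^2\max_c\mathbb E_{x\sim\nu_c}\|\psi'(\cdot,x)\|_\tau^2\lesssim n/m_+.$$

This proves (8).

The off-diagonal part of $\mathbf K$ is four times the average of the blocks $\mathbf K_{I\times I^c}$ over a uniformly random subset $I\subseteq[n]$. Given the samples outside $I$, the rows of this block are i.i.d. Their second moment matrix has norm at most $\|T_{\psi'}\|^2\|\mathbf K_{I^c\times I^c}\|$. Lemma 2 and (8) give

$$\mathbb E\|\mathbf K_{I\times I^c}\|^2\lesssim(n/m_+)\,\mathbb E\|\mathbf K\|+d^{-\delta}\lesssim d^{-\delta}.$$

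**Step 4: the mixed block.** Put $\zeta(x)=\langle v,\psi'(\cdot,x)\rangle_\tau\in\mathbb R^m$. Then $\|\mathbb E\zeta\zeta^{\mathsf T}\|\lesssim1/m_+$ and $\mathbb E\|\zeta\|^2\lesssim m_-/m_+$.

The span of $v$ is stable under $\Gamma$, so $\|\zeta\|^2$ is $\Gamma$-invariant. The observation in Step 2 and hypercontractivity give $\|\zeta\|^2\prec m_-/m_+$. By Lemma 2,

$$\mathbb E\Big\|\sum_i\zeta(x_i)\zeta(x_i)^{\mathsf T}\Big\|\lesssim(n+m_-)/m_+\lesssim d^{-\delta}.$$

This bounds the mixed block and completes the proof. ∎

### C.2 The features

For $a\in\mathbb R^N$, write $\|a\|_{\mathcal H}^2=N^{-1}\sum_ia_i^2$ and $f_a=N^{-1}\sum_ia_i\phi(w_i,\cdot)$.

**Proposition 5.** *If $N\le m_+$, then with probability tending to one, $\|f_a\|_\nu^2\ge c_0\|a\|_{\mathcal H}^2/N$ for all $a$.*

*Proof.* Let $E_K$ project on the harmonics of degree exactly $K$ on every cell, including the background. Put

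$$U(w,w')=\langle E_K\varsigma(w,\cdot),E_K\varsigma(w',\cdot)\rangle_\nu.$$

Since $\|f_a\|_\nu\ge\|E_Kf_a\|_\nu$, it suffices to bound from below the smallest eigenvalue of the matrix with entries $\sum_{g\in G}U(w_i,gw_{i'})$.

The background contributes $p_0h_KQ_K(\langle w,w'\rangle)$ to $U$. On a template cell, $\varsigma(w,\cdot)$ is a zonal function of $z$ about $\hat w=w_\perp/\|w_\perp\|$. The cell therefore contributes its probability times

$$\rho\big(\sqrt d\langle w,u_c\rangle\big)\,\rho\big(\sqrt d\langle w',u_c\rangle\big)\,Q_K'(\langle\hat w,\hat w'\rangle),$$

where

$$\rho(t)=\mathbb E\Big[\sigma\big(rt+\sqrt{(1-r^2)(d-t^2)}\,\eta\big)\sqrt{B_K'}\,Q_K'(\eta)\Big]$$

and $\eta$ is as in Laplace's formula.

By Cauchy–Schwarz and the growth of $\sigma$, the factors $\rho$ are $\prec1$. Suppose that $w'$ is independent of $w$, or that $w'=gw$ with $g\ne e$. By Lemma 1, both $\langle w,w'\rangle$ and $\langle\hat w,\hat w'\rangle$ are then $\prec d^{-\delta}$. By (4), $U(w,w')\prec d^{-\delta K}$.

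Since $N|G|d^{-\delta K}$ is polynomially small, it remains to prove $\min_iU(w_i,w_i)\ge c_0$. This is immediate if $p_0>0$.

If $p_0=0$, we use the cells of class $1$. Locally uniformly in $t$, $\rho(t)$ converges to the continuous function

$$\rho_\infty(t)=\mathbb E\big[\sigma(r_1t+\sqrt{1-r_1^2}\,Z)\mathrm{He}_K(Z)\big]/\sqrt{K!}.$$

Its Gaussian mean is $(1-r_1^2)^{K/2}\mu_K/\sqrt{K!}\ne0$. Hence there is a fixed non-zero Lipschitz bump function $\vartheta\ge0$ with $\rho^2\ge\vartheta$ for large $d$. It follows that

$$U(w,w)\ge\frac{p_1}{|\Gamma|}\sum_{g\in\Gamma}\vartheta\big(\sqrt d\langle w,gu_1\rangle\big).$$

The right side has mean bounded below. Its Lipschitz constant is at most $C\sqrt{d/|\Gamma|}\,\|O(u_1)\|$. It therefore falls below half its mean with probability at most $2\exp(-d^{\delta-o(1)})$. A union bound over $i\le N$ concludes the proof. ∎

## Appendix D. Proofs of Theorems 1 and 2

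For finite $N$, let $\mathcal H$ be the $L^2$ space of the empirical measure of the $w_i$. For Theorem 2, let $\mathcal H=L^2(\tau)$. After rescaling the coefficients by $N/\sqrt{|G|}$ in the finite case, both estimators minimize

$$\sum_i(y_i-f_a(x_i))^2+\lambda\|a\|_{\mathcal H}^2,\qquad f_a(x)=\langle a,\phi(\cdot,x)\rangle_{\mathcal H}.$$

Define $Va=\langle a,v\rangle_{\mathcal H}\in\mathbb R^m$ and $(\Psi a)(x)=\langle a,\psi(\cdot,x)\rangle_{\mathcal H}$. Then

$$f_a=e^{\mathsf T}SVa+\Psi a.$$

The space $\mathcal W_G$ is stable under $\Gamma$, and $f_*$, $\nu$ and $\omega$ are invariant. Projecting $f_*$ on $\mathcal W_G$, with or without the weight, thus gives the same result as projecting it on $\mathcal W$. By linearity we may assume $\mathcal E=1$.

### D.1 Overparametrized regime and kernel machines

Let $\mathbf E$ be the matrix with rows $e(x_i)^{\mathsf T}$. Let $\Psi_na=((\Psi a)(x_i))_{i\le n}$ and $D=\mathrm{diag}(\lambda+\kappa_{b(x_i)})$. The entries of $D$ are bounded above and below. We claim that, for some $\epsilon=o_{\mathbb P}(1)$,

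$$\|VV^*-I\|,\ \ \|V\Psi_n^*\|,\ \ \|\Psi_n\Psi_n^*+\lambda I-D\|\le\epsilon,\tag{9}$$

$$\|\mathbf E^{\mathsf T}\mathbf E/n-I\|,\ \ \|S^{-1}\|/\sqrt n,\ \ \sqrt n\,\|\Psi\|\le\epsilon.\tag{10}$$

For $N=\infty$, (9) is Proposition 4. For finite $N$, condition on the samples and apply Lemma 2 to the vectors $(v(w),\psi(w,x_1),\dots,\psi(w,x_n))$. Their squared norm is $\prec n$, and $N\ge nd^\delta$, so (9) holds again.

The bounds (10) follow from Proposition 3 and Lemma 2. In particular, $\|\Psi\|^2\lesssim1/m_++1/(nd^\delta)\lesssim d^{-\delta}/n$ with probability tending to one.

From now on we work on the event that $\epsilon$ is small. The design operator is $\mathbf Z=\mathbf ESV+\Psi_n$. By (9), $\mathbf Z\mathbf Z^*$ is invertible. Set

$$\theta=(\mathbf Z\mathbf Z^*+\lambda I)^{-1}y,\qquad t=S^{\mathsf T}\mathbf E^{\mathsf T}\theta,\qquad \hat a=\mathbf Z^*\theta=V^*t+\Psi_n^*\theta,\qquad\beta=SV\hat a.$$

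Then $\hat f=e^{\mathsf T}\beta+\Psi\hat a$. Put $A=\sqrt n\|\beta\|+\|\theta\|$.

By (9), $S^{-1}\beta=V\hat a=t+O(\epsilon)(\|t\|+\|\theta\|)$. With (10), this yields

$$\|t\|\le C\epsilon A,\qquad\|\mathbf E^{\mathsf T}\theta\|=\|S^{-\mathsf T}t\|\le C\epsilon^2\sqrt n\,A.\tag{11}$$

Moreover, $y=\mathbf E\beta+\Psi_n\hat a+\lambda\theta$. By (9) and (11),

$$y=\mathbf E\beta+D\theta+O(\epsilon A).\tag{12}$$

The two main terms of (12) are almost orthogonal in the metric $D^{-1}$. Indeed, by (10) and (11),

$$\|D^{-1/2}(\mathbf E\beta+D\theta)\|^2=\|D^{-1/2}\mathbf E\beta\|^2+\|D^{1/2}\theta\|^2+2\beta^{\mathsf T}\mathbf E^{\mathsf T}\theta\ge c_0A^2.$$

Thus $A\le C\|y\|=O_{\mathbb P}(\sqrt n)$. Since $\|\hat a\|_{\mathcal H}\le CA$, (10) gives $\|\Psi\hat a\|_\nu=o_{\mathbb P}(1)$.

Finally, multiply (12) by $\mathbf E^{\mathsf T}D^{-1}/n$ and use (11):

$$\frac1n\mathbf E^{\mathsf T}D^{-1}\mathbf E\,\beta=\frac1n\mathbf E^{\mathsf T}D^{-1}y+o_{\mathbb P}(1).$$

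We have $\|e\|^2\prec m_-\le nd^{-\delta}$. By Lemma 2, the two empirical averages can be replaced by $\mathbb E[\omega ee^{\mathsf T}]\succeq c_0I$ and $\mathbb E[\omega ef_*]$, with errors $o_{\mathbb P}(1)$. These are the normal equations of $\mathsf P^\omega f_*$. This proves Theorem 1(a) and Theorem 2. ∎

### D.2 Underparametrized regime

Put $f_\perp=f_*-\mathsf Pf_*$, which is orthogonal to $\mathcal W_G$. Note that $\mathbb E\|\Psi^*f_\perp\|_{\mathcal H}^2=\|T_\psi^*f_\perp\|_\tau^2\lesssim1/m_+$. By Propositions 3 and 5 and Lemma 2, the following hold on an event that depends only on the $w_i$ and has probability tending to one:

$$VV^*\succeq\tfrac12I,\qquad\|\Psi\|^2\lesssim\frac1N,\qquad\|\Psi^*f_\perp\|^2_{\mathcal H}\lesssim\frac{d^{-\delta}}N,\qquad\|a\|_{\mathcal H}^2\le CN\|f_a\|_\nu^2\ \ \text{for all }a.\tag{13}$$

We work on this event. Let $\mathcal F=\{f_a:a\in\mathcal H\}$.

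*Approximation.* Write $\mathsf Pf_*=e^{\mathsf T}\beta_*$ and set $a_0=V^*(VV^*)^{-1}S^{-1}\beta_*$. Then

$$f_{a_0}=\mathsf Pf_*+\Psi a_0,\qquad\|a_0\|_{\mathcal H}^2\lesssim m_-\le d^{-\delta}N.$$

Hence $\|\Psi a_0\|_\nu=o(1)$ and $(\lambda/n)\|a_0\|_{\mathcal H}^2=o(1)$. For every $a$, (13) also gives

$$|\langle f_\perp,f_a\rangle_\nu|=|\langle\Psi^*f_\perp,a\rangle_{\mathcal H}|\lesssim d^{-\delta/2}\|f_a\|_\nu.$$

The projection of $f_*-f_{a_0}=f_\perp-\Psi a_0$ on $\mathcal F$ therefore has norm $o(1)$.

*Estimation.* By (13), $\|SVa\|\le\|f_a\|_\nu+\|\Psi a\|_\nu\lesssim\|f_a\|_\nu$. If $\zeta(x)$ lists an orthonormal basis of $\mathcal F$, it follows that

$$\|\zeta(x)\|^2=\sup_{a\ne0}\frac{f_a(x)^2}{\|f_a\|_\nu^2}\lesssim\|e(x)\|^2+N\|\psi(\cdot,x)\|_{\mathcal H}^2\prec N.$$

Apply Lemma 2 conditionally on the $w_i$, using $n\ge Nd^\delta$. Write $\langle\cdot,\cdot\rangle_n$ for the empirical inner product. Uniformly over $F\in\mathcal F$, we get

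$$\|F\|_n^2=(1+o_{\mathbb P}(1))\|F\|_\nu^2,\qquad\langle y-f_{a_0},F\rangle_n=o_{\mathbb P}(1)\|F\|_\nu.$$

Now take $F=\hat f-f_{a_0}$. Comparing the objective at $\hat a$ and at $a_0$ gives

$$\|F\|_n^2\le2\langle y-f_{a_0},F\rangle_n+(\lambda/n)\|a_0\|_{\mathcal H}^2.$$

Therefore $\|F\|_\nu=o_{\mathbb P}(1)$, and so $\|\hat f-\mathsf Pf_*\|_\nu=o_{\mathbb P}(1)$. This proves Theorem 1(b). ∎

## Appendix E. Proofs for Section 5

*Proof of Proposition 1.* The stated targets belong to $\mathcal W$, so the first claim follows from Theorem 1. They form a space of dimension $(1+o(1))d^{\ell-1}/(\ell-1)!$.

The dimension of the invariant polynomials of degree at most $\ell$ is bounded by the number of cyclic orbits of monomials. A shift $g\ne e$ can fix a monomial of degree $k\ge1$ only if $g^k=e$. There are fewer than $k$ such shifts, and each fixes at most $d^{k/2}$ monomials. By Burnside's lemma, the number of orbits is $(1+o(1))d^{\ell-1}/\ell!$.

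Since $\ell\ge2$, the first space is the larger one. It therefore contains a unit vector orthogonal to the second. This vector and $\nu$ are invariant, so it is orthogonal to all polynomials of degree at most $\ell$. ∎

*Proof of Proposition 2.* Let $\omega_0,\omega_1$ be the weights of the two classes, taken equal in regime (b). Minimize the weighted distance from $f_*$ to $F+F_{\rm loc}$, first over $F_{\rm loc}$ and the components of $F$ of degree below $\ell$. We are left with minimizing

$$\omega_0p_0\|Y-Y'\|_\tau^2+\omega_1\|L_\ell Y'\|_\nu^2$$

over invariant $Y'\in V_\ell$. By Lemma 3, $\|L_\ell Y'\|_\nu^2=(\tilde p+o(1))\|Y'\|_\tau^2$ uniformly in $Y'$. The minimizer is thus $tY+o(1)$, with $t=\omega_0p_0/(\omega_0p_0+\omega_1\tilde p)$.

Its unweighted error is $p_0(1-t)^2+\tilde pt^2+o(1)$, and this quadratic is minimized at $t=p_0/(p_0+\tilde p)$. Since $r_1>0$, we have $\kappa_1<\kappa_0$. In regime (a), $t$ therefore lies strictly below the minimizer and increases strictly with $\lambda$. ∎

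## References

[1] S. Mei, T. Misiakiewicz, A. Montanari. Learning with invariances in random features and kernel models. COLT 2021. arXiv:2102.13219.

[2] S. Mei, T. Misiakiewicz, A. Montanari. Generalization error of random features and kernel methods: hypercontractivity and kernel matrix concentration. arXiv:2101.10588.

[3] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 2021.

[4] A. Bietti, L. Venturi, J. Bruna. On the sample complexity of learning under invariance and geometric stability. arXiv:2106.07148.

[5] B. Tahmasebi, S. Jegelka. The exact sample complexity gain from invariances for kernel regression. arXiv:2303.14269.

[6] H. Hu, Y. M. Lu, T. Misiakiewicz. Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160.

[7] T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

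[8] L. Defilippis, B. Loureiro, T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.

[9] K. Donhauser, M. Wu, F. Yang. How rotational invariance of common kernels prevents generalization in high dimensions. arXiv:2104.04244.

[10] C. Kaushik, J. Romberg, V. Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892.

[11] L. Rizzi, A. Wortsman Zurich, B. Loureiro. Learning between the peaks: sharp asymptotics for kernel ridge regression under power-law anisotropy. arXiv:2608.28564.

[12] M. Refinetti, S. Goldt, F. Krzakala, L. Zdeborová. Classifying high-dimensional Gaussian mixtures: where kernel methods fail and neural networks succeed. ICML 2021.

[13] N. El Karoui. On information plus noise kernel random matrices. *Ann. Statist.* 38, 2010.

[14] A. Perry, J. Weed, A. S. Bandeira, P. Rigollet, A. Singer. The sample complexity of multireference alignment. *SIAM J. Math. Data Sci.* 1, 2019.

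[15] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[16] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[17] W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *Proc. Natl. Acad. Sci. USA* 89, 1992.

[18] F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer, 2013.

[19] M. Ledoux. *The Concentration of Measure Phenomenon.* American Mathematical Society, 2001.
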